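# A Fundamental Lemma with Gross Errors: Polynomial-Time Decoding for Data-Enabled Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-enabled predictive control (DeePC) replaces the model of a linear time-invariant (LTI) system by a Hankel matrix of recorded data. One bad sample per window spoils every column of this matrix. We show that, when the input is known exactly, any fixed fraction $\eta<1/2$ of arbitrarily wrong output samples can be tolerated, in polynomial time and with one record of polynomial length, in two settings. In the first, an adversary chooses the times and values of the outliers, the plant starts at rest with its poles in the closed unit disc, and we design a randomized input. A decoder then recovers a persistently excited trajectory to within a plant-independent multiple of the ordinary noise level, and to any accuracy if there is no such noise. In the second, the outlier times are random, the input is white apart from quiet periods at both ends, and the plant may be unstable with an unknown initial state. Without ordinary noise, one semi-definite program then recovers the record exactly, at a length that depends on the plant only through its dimensions and the logarithms of its nonzero pole moduli. Both results hold with high probability, and the threshold $1/2$ is optimal. As the ordinary noise vanishes, robust DeePC on the decoded data approaches the model-based optimal cost.

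## I. Introduction

By the Fundamental Lemma [1], one sufficiently rich trajectory of a controllable LTI system spans all its short trajectories. DeePC [2] uses this fact to plan directly from data. Huang, Zhen, Lygeros and Dörfler [3] made the method robust through a min-max formulation. They bounded the realized cost whenever the data errors lie in a prescribed compact set.

The last experiment in [3, Sec. VI-D] raises a question that this theory does not answer. Five output samples are replaced by bad values, and the Hankel-structured formulation copes best. However, the uncertainty set must contain the errors, so a single large outlier makes the cost bound useless. Discarding contaminated columns does not help either, since an outlier rate of $1/L$ can reach every column of a Hankel matrix of depth $L$. How many bad samples can a data-driven controller tolerate, and can it do so efficiently?

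Earlier answers restrict the dynamics or the rate. Decoding by linear programming [4] corrects a constant fraction of errors in a linear regression, about $0.239$ for Gaussian regressors [5]. Xu, Bai and Cho [6] obtained a constant fraction for finite impulse response models. Such models must be as long as the memory of the plant, which is infinite for an integrator or an undamped mode. Regression results such as [7] can be applied to autoregressive models, but then one bad output of an order-$n$ plant damages up to $n+1$ equations. Algebraic decoders likewise need clean blocks or progressions of length proportional to $n$ [8].

Sadigh *et al.* [9] proposed combining a nuclear norm with a 1-norm for driven systems, as in robust principal component analysis [10]. Chen and Chi [11] proved exact recovery by such a program for sums of sinusoids, under an incoherence condition and a small rate of randomly placed outliers. Chen and De [12] reached every rate below $1/2$ for randomly placed outliers in sparse trigonometric polynomials. They also noted that adversarial placement at rate $1/n$ can erase an $n$-term signal. Neither of these two works has inputs. More recently, [13] gave error bounds for strictly stable systems with obliviously placed outliers, and [14] studied DeePC when entire output channels are poisoned.

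We attain the optimal threshold $1/2$ without a stability margin, pole separation or incoherence. Table I lists the settings.

**Table I. Results for any fixed output outlier rate below 1/2.**

| Result | Outlier times | Plant | Input | Method |
|---|---|---|---|---|
| Prop. II.1 | adversarial | any, unknown state | almost any | uniqueness only |
| Thm. III.1 | adversarial | at rest, poles in closed unit disc | designed, randomized | polynomial-time iteration |
| Thm. IV.2 | random | possibly unstable, unknown state | e.g. white, with quiet ends | one semi-definite program |

Section II sets up the problem. Sections III and IV treat adversarial and random outlier times. Section V derives the control guarantee, and Section VI concludes.

## Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean and spectral norms are $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $\|x\|_Q^2=x^\top Qx$. The entrywise product is $\circ$, and $\mathscr H_L(f)$ is the Hankel matrix of depth $L$ of a signal $f$. The constant $c$ is absolute, and $C_\eta$ depends only on $\eta$. Both may change between occurrences.

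## II. Data with Gross Errors

### A. Preliminaries

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad \bar y_t=Cx_t+Du_t, \tag{1}$$
with $m$ inputs, $p$ outputs and order at most a known number $n\ge1$. An input is persistently exciting of order $L$ if $\mathscr H_L(u)$ has full row rank. If (1) is controllable and the input is persistently exciting of order $L+n$, the depth-$L$ input/output Hankel matrix spans all trajectories of length $L$ [1].

We know $u_t$ exactly and record $\hat y_t=\bar y_t+\xi_t$ for $0\le t<T$. Let $\epsilon\ge0$ be the level of the ordinary noise. A sample whose error exceeds $\epsilon$ in magnitude is an *outlier*. We use one of two models, with $\eta<1/2$.

**Assumption 1 (adversarial times).** Each output channel has at most $\eta T$ outliers.

**Assumption 2 (random times).** In each output channel, the outliers lie in a random set $\mathcal S$. This set is independent of $u$ and contains each time independently with probability at most $\eta$.

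In both models the errors are otherwise arbitrary. They may depend on the plant, the input and $\mathcal S$. We decode the outputs separately, so we take $p=1$ in Sections III and IV.

### B. Limits of Identifiability

The rate $1/2$ cannot be tolerated. A record that follows one plant at half of the times and another plant at the rest is compatible with both. Under Assumption 2, choose these times by fair coins.

Below $1/2$, a long enough record determines the transfer matrix. The next result also covers errors in the recorded input.

**Proposition II.1.** Let $n_0=2n+2((m+2)n+m)$. For almost every $u\in\mathbb R^{mT}$ the following holds. Suppose that $(u,y)$ and $(u',y')$ are trajectories of systems of order at most $n$ with different transfer matrices, and that they differ at $s$ time instants. Then $(m+1)s\ge T-n_0$. If $u'=u$, then $s\ge T-n_0$.

*Proof.* Keep one output on which the transfer matrices differ. In observer form, each system and its initial state are described by $(m+2)n+m$ parameters. Fix the set of $s$ instants. The difference $u'-u$ adds $ms$ parameters, or none if $u'=u$.

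The two impulse responses first differ at a lag of at most $2n$. For fixed parameters, agreement at the remaining times $t\ge2n$ therefore imposes at least $T-2n-s$ affine equations on $u$. They are triangular, hence independent. If they outnumber the parameters, the possible inputs form a semialgebraic set of dimension less than $mT$. A finite union over the sets of instants proves the claim. ∎

This result concerns the transfer matrix and not the free response, so it does not conflict with the $1/n$ obstruction of [12]. It gives no efficient algorithm.

## III. Adversarial Outliers

The experiment switches smoothly between multisines at common frequencies. A random offset keeps these frequencies away from the poles, so that even undamped modes are barely excited. The steady-state responses are arranged to form an error-correcting code.

Multisine experiments and the rational form of their transients are classical [15]. The code adapts the distance amplification of Alon *et al.* [16] to time shifts, which commute with the unknown plant.

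### A. The Experiment

Let $\gamma=(1/2-\eta)/4$, $k=\lceil128/\gamma^2\rceil$ and $M=\lceil k/\gamma\rceil$. Choose $c_1,\dots,c_M\in\mathbb R^k$ with $\|c_\nu\|_1=1$ such that any $k$ of them are independent. Normalized Vandermonde rows will do. There is then $C_0\ge1$, depending only on $\eta$, such that
$$\|\zeta\|_\infty\le C_0\max_{\nu\in\mathcal V}|c_\nu^\top\zeta|\qquad\text{for all }\zeta\in\mathbb R^k,\ \mathcal V\subset[M],\ |\mathcal V|=k. \tag{2}$$

Given a depth $L\ge1$ and a failure probability $\delta\in(0,1)$, set
$$J=m(2n+L),\quad \mu=\lceil C_1n\log(J/\delta)\rceil,\quad W=\lceil8\mu/\gamma\rceil,\quad S=\lceil4nW/\delta\rceil .$$
The constant $C_1\ge k$ depends only on $\eta$ and is fixed below. Take a prime $P\in(16J^2S,32J^2S]$, and put $\varrho=W/P$ and $\ell=\lceil4/\varrho\rceil$. Then $P>k$ and $\mu\ell\le\gamma P$.

Choose integers $0\le\sigma_1<\dots<\sigma_J<8J^2$ whose sums $\sigma_i+\sigma_j$, $i\le j$, are distinct [17]. Draw $f_0$ uniformly from $[S]$, and define
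$$f_j=f_0+S\sigma_j\in(0,P/2),\qquad z_j=e^{2\pi\mathrm i f_j/P}.$$
Assign $2n+L$ of these frequencies to each input. Let $\mathbf e_j$ be the unit vector of the input that carries $z_j$. Let $G_j$ be the transfer function from that input, and $\theta_j=G_j(z_j)$. If no $z_j$ is an eigenvalue of $A$, then
$$v_t=\sum_j\mathbf e_j\operatorname{Re}z_j^t,\qquad w_t=\operatorname{Re}\sum_j\theta_jz_j^t \tag{3}$$
is a $P$-periodic trajectory of (1). This is the trajectory we will recover. Each input carries its own $2(2n+L)$ complex frequencies, so two periods of $v$ are persistently exciting of order $L+n$.

The record consists of consecutive slots indexed by $(s,\nu)\in\mathbb Z_P\times[M]$, each of length $\mu\ell+P$. The last $P$ samples of a slot form its *plateau*. Let $\chi$ be the $\mu$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}$. We apply
$$u_t=\sum_{s,\nu}(\chi*\mathbf 1_{\mathrm{slot}(s,\nu)})(t)\sum_{i=1}^kc_{\nu,i}\,v_{t+is}. \tag{4}$$
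Note that $\|u\|_\infty\le\|v\|_\infty$ and $T=MP(P+\mu\ell)$.

**Theorem III.1 (Adversarial outliers).** Fix $\eta<1/2$. The experiment (4) has length
$$T\le C_\eta (Jn)^4\delta^{-2}\log^2(J/\delta).$$
Let (1) have $x_0=0$ and all eigenvalues in the closed unit disc. With probability at least $1-\delta$ over $f_0$, the following holds for every error sequence satisfying Assumption 1. Given $\epsilon$, the $q$-th iterate $\hat w$ of the decoder below satisfies
$$\Big(\frac1P\sum_{t=0}^{P-1}|\hat w_t-w_t|^2\Big)^{1/2}\le64C_0\big(\epsilon+2^{-q}\|\hat y\|_\infty\big).$$
It is computed in time polynomial in $T$ and $q$.

The adversary may know $f_0$. The record length and the constant do not depend on the gain, damping, pole multiplicities or conditioning of the plant.

### B. Removing the Outliers

Index the plateau samples by triples $(t,s,\nu)\in\mathbb Z_P^2\times[M]$, where $t$ is time modulo $P$. We first ignore the transients.

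**Lemma III.2.** Suppose that, for a known $\epsilon'\ge0$,
$$\Big|\tilde y(t,s,\nu)-\sum_ic_{\nu,i}w_{t+is}\Big|\le\epsilon' \tag{5}$$
for all but a fraction $\eta+\gamma$ of the triples. Then one can compute in polynomial time a vector $\hat\theta$ with $\|\hat\theta-\theta\|\le32C_0\epsilon'$. For $\tilde y=0$ one may take $\hat\theta=0$.

*Proof. Step 1: local estimates.* Let $e(t,s)$ be the fraction of indices $\nu$ for which (5) fails. For $i\in[k]$ and $x\in\mathbb R$, define
$$\Phi_{t,s,i}(x)=\min_{\zeta\in\mathbb R^k:\ \zeta_i=x}\ \frac1M\,\#\{\nu:|\tilde y(t,s,\nu)-c_\nu^\top\zeta|>\epsilon'\}.$$
For each subset of $[M]$, the values of $\zeta_i$ compatible with those measurements form an interval, found by two linear programs of constant size. Thus $\Phi_{t,s,i}$ is a computable step function. For $\tau\in\mathbb Z_P$, put
$$\Phi_\tau=\frac1{kP}\sum_{s,i}\Phi_{\tau-is,s,i},\qquad e_\tau=\frac1{kP}\sum_{s,i}e(\tau-is,s),$$
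and let $\tilde w_\tau$ minimize $\Phi_\tau$.

The true values give $\Phi_\tau(w_\tau)\le e_\tau$. If $|x-w_\tau|>2C_0\epsilon'$, then by (2) every admissible $\zeta$ fits fewer than $k$ of the measurements that satisfy (5). Hence $\Phi_\tau(x)\ge1-e_\tau-\gamma$. Since $\eta+2\gamma=1/2-2\gamma$, we conclude that
$$|\tilde w_\tau-w_\tau|\le2C_0\epsilon'\quad\text{outside}\quad\mathcal B=\{\tau:e_\tau>\eta+2\gamma\}.$$

*Step 2: $\mathcal B$ is small.* Let $\beta=|\mathcal B|/P$, and let $(t,s)$ be uniform on $\mathbb Z_P^2$. The points $t+is$, $i\in[k]$, are uniform and pairwise independent. Therefore $X=\frac1k\sum_i\mathbf 1_{\mathcal B}(t+is)$ has mean $\beta$ and variance at most $\beta/k$. It follows that
$$\beta(\eta+2\gamma)\le\frac1P\sum_{\tau\in\mathcal B}e_\tau=\mathbb E[e(t,s)X]\le\beta(\eta+\gamma)+\sqrt{\beta/k}.$$
Thus $\beta\le1/(k\gamma^2)\le1/128$.

*Step 3: a linear program.* Write $|\cdot|_a$ for the $L^a$ norm under the uniform distribution on $\mathbb Z_P$. Consider any signal $d_t=\operatorname{Re}\sum_j\vartheta_jz_j^t$. Then $|d|_2^2=\|\vartheta\|^2/2$. The sums $f_i+f_j$, $i\le j$, are distinct modulo $P$, so expanding the fourth power gives, as in [18],
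$$|d|_4^4\le2\|\vartheta\|^4=8|d|_2^4.$$
Hölder's inequality yields $|d|_2\le\sqrt8\,|d|_1$. Consequently $|d\mathbf 1_{\mathcal B}|_1\le\sqrt\beta\,|d|_2\le|d|_1/4$.

Let $\hat w$ minimize $|\tilde w-\hat w|_1$ among signals of this form, and let $\hat\theta$ be its coefficient vector. For $d=\hat w-w$, optimality gives
$$0\ge|d\mathbf 1_{\mathcal B^c}|_1-|d\mathbf 1_{\mathcal B}|_1-4C_0\epsilon'\ge\tfrac12|d|_1-4C_0\epsilon'.$$
Hence $\|\hat\theta-\theta\|=\sqrt2\,|d|_2\le4|d|_1\le32C_0\epsilon'$. For zero data, zero is a minimizer in Steps 1 and 3. ∎

### C. Removing the Transients

Call $f_0$ *good* if every eigenvalue of $A$ is at distance at least $3\varrho$ from every $z_j$. A disc of radius $3\varrho$ contains at most $3W+1\le4W$ of the $P$-th roots of unity. Since $(f_0,j)\mapsto f_j$ is injective, $f_0$ is good with probability at least $1-4nW/S\ge1-\delta$.

On the plateau of slot $(s,\nu)$, define the transient $\varphi_t$ by
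$$\bar y_t=\sum_ic_{\nu,i}w_{t+is}+\varphi_t .$$
It need not decay. The key fact is that it can be predicted far more accurately than $\theta$ is known.

**Lemma III.3.** Let the plant be as in Theorem III.1, and let $f_0$ be good. From any $\hat\theta$ with $\|\hat\theta-\theta\|\le\Delta$, one can compute $\hat\varphi$ such that, on all plateaus,
$$|\hat\varphi_t-\varphi_t|\le T^{cn}2^{-\mu}\Delta .$$
For $\hat\theta=0$ the result is $\hat\varphi=0$.

*Proof. Step 1: an integral formula.* The component of (4) at frequency $z_j$ is the real part of
$$\sum_\tau d_{j\tau}\,z_j^t\,(\chi*\mathbf 1_{[\tau,\infty)})(t),$$
where $\tau$ runs over the starting times of the slots and $|d_{j\tau}|\le2$. The response from rest to $\mathbf e_jz_j^t\mathbf 1_{t\ge\tau'}$ is, for $t\ge\tau'$,
$$\theta_jz_j^t-z_j^{\tau'}CA^{t-\tau'}(z_jI-A)^{-1}B\mathbf e_j .$$
Average this over $\tau'-\tau$ distributed according to $\chi$, and sum over $\tau$ and $j$. On a plateau, the first terms add up to $\sum_ic_{\nu,i}w_{t+is}$. The second terms give $\varphi_t=\operatorname{Re}\sum_jC\Psi_{jt}(A)B\mathbf e_j$, where
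$$\Psi_{jt}(z)=\frac1{z-z_j}\Big(\frac{z^\ell-z_j^\ell}{\ell(z-z_j)}\Big)^{\mu}\sum_{\tau\le t}d_{j\tau}z_j^\tau z^{t-\tau-\mu(\ell-1)} .$$
All exponents in the sum are nonnegative.

For any $\varrho_1\in[1+1/T,1+2/T]$ and $\varrho_2\in[\varrho,2\varrho]$, let
$$U_j=\{z:|z|<\varrho_1,\ |z-z_j|>\varrho_2\}.$$
The eigenvalues of $A$ lie in $U_j$, at distance at least $1/T$ from its boundary. The function $\Psi_{jt}$ is analytic on the closure of $U_j$. Hence
$$\varphi_t=\operatorname{Re}\sum_j\frac1{2\pi\mathrm i}\oint_{\partial U_j}\Psi_{jt}(z)G_j(z)\,dz. \tag{6}$$
The boundary has length at most $8\pi$. Since $\ell\varrho\ge4$, on it we have
$$|\Psi_{jt}|\le\frac{2T}{\varrho}\Big(\frac2{\ell\varrho}\Big)^\mu\varrho_1^{2T}\le2e^4T^22^{-\mu}. \tag{7}$$

*Step 2: a rational fit.* Fix an input and write its transfer function as $b^\star/a^\star$, where $a^\star$ is the characteristic polynomial of $A$. As in Levy's method [19], minimize
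$$\sum_j|a(z_j)\hat\theta_j-b(z_j)|^2$$
over polynomials $a,b$ of degree at most $n$ such that the coefficient vector of $a$ has norm one. The sum runs over the frequencies of that input. This is a singular value problem.

Comparison with the normalized true pair gives $|a(z_j)\theta_j-b(z_j)|\le2\sqrt{n+1}\,\Delta$. The polynomial $ab^\star-ba^\star$ has degree at most $2n$. It is therefore bounded by $2^{n+1}\sqrt{n+1}\,\Delta$ at $2n+1$ points of the unit circle that are at least $4/P$ apart. Lagrange interpolation gives
$$|a(z)b^\star(z)-b(z)a^\star(z)|\le T^{cn}\Delta\qquad(|z|\le2). \tag{8}$$

*Step 3: choice of contour.* Each radius ranges over an interval of length at least $1/T$, and $a$ has at most $n$ roots. We can therefore choose both circles at distance at least $1/(4nT)$ from every root $\alpha$ of $a$. On $\partial U_j$ this gives
$$|z-\alpha|\ge\frac{\max(1,|\alpha|)}{16nT}.$$
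By Vieta's formulas and the normalization, the modulus of the leading coefficient of $a$ times $\prod_\alpha\max(1,|\alpha|)$ is at least $2^{-n}$. Thus $|a|\ge(32nT)^{-n}$ on $\partial U_j$. Also $|a^\star|\ge T^{-n}$ there. By (8),
$$|G_j-b/a|\le T^{cn}\Delta\quad\text{on }\partial U_j .$$
Define $\hat\varphi$ by (6) with $b/a$ in place of $G_j$. The bound follows from (7). If $\hat\theta=0$, then $b=0$ and $\hat\varphi=0$. ∎

The fitted model need not be stable. Only its values on the contour are used.

### D. The Decoder

*Proof of Theorem III.1.* The definitions give $T\le C_\eta(J^2n\mu/\delta)^2$, with a constant independent of $C_1$. We may therefore fix $C_1$ so large that
$$T^{cn}2^{-\mu}\le\frac1{128C_0}.$$
This also gives the stated length. Assume that $f_0$ is good. There are at most $\eta T\le(\eta+\gamma)MP^2$ outliers, as Lemma III.2 requires.

We first bound $\theta$ from the data. Lemma III.3 with $\hat\theta=0$ gives $|\varphi_t|\le\|\theta\|/(128C_0)$. Hence $\tilde y=0$ satisfies (5), except at outliers, with
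$$\epsilon'=\|\hat y\|_\infty+\epsilon+\|\theta\|/(128C_0).$$
Lemma III.2 then gives $\|\theta\|\le32C_0(\|\hat y\|_\infty+\epsilon)+\|\theta\|/4$. In particular,
$$\|\theta\|\le\Delta_0:=64C_0(\|\hat y\|_\infty+\epsilon).$$

The decoder starts from $\hat\theta^{0}=0$. Given $\|\hat\theta^{q}-\theta\|\le\Delta_q$, it computes $\hat\varphi$ by Lemma III.3. It then applies Lemma III.2 to $\hat y-\hat\varphi$ with $\epsilon'=\epsilon+\Delta_q/(128C_0)$. The result satisfies
$$\|\hat\theta^{q+1}-\theta\|\le32C_0\epsilon+\Delta_q/4\le\Delta_{q+1}:=32C_0\epsilon+\Delta_q/2 .$$
Thus $\Delta_q=64C_0(\epsilon+2^{-q}\|\hat y\|_\infty)$. Forming $\hat w$ from $\hat\theta^q$ as in (3) proves the error bound.

Each iteration consists of polynomially many linear programs, singular value problems, root computations and integrals of rational functions. The integrands have no poles within $1/(4nT)$ of the contours. After scaling by $\Delta_0$, precision polynomial in $q$ and $T$ suffices, and the spare $\Delta_q/4$ absorbs the rounding errors. ∎

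## IV. Randomly Timed Outliers

Under Assumption 2 we can drop the designed input, the stability condition and the start from rest. The decoder penalizes DeePC prediction residuals, which have low rank on every true trajectory. Its form follows [9], [11]. The new element is a Gaussian weight that is replaced by a geometric weight on each window. This preserves rank and removes the need for incoherence.

### A. The Convex Program

Let $h\ge n$ be an integer, and let $T\ge24h$ be a multiple of $8h$. Divide the record into consecutive blocks $I_0,\dots,I_{n_b+1}$ of length $2h$. Put
$$\mathcal I=I_1\cup\dots\cup I_{n_b},\qquad\mathcal C=\{T/4,\dots,3T/4-1\}.$$
For $k\in[n_b]$, window $k$ is $I_{k-1}\cup I_k\cup I_{k+1}$. Let $H_k(f)$ and $H_{\mathcal C}(f)$ be the Hankel matrices of depth $3h$ of $f$ on window $k$ and on $\mathcal C$. Set $\Gamma_k=H_{\mathcal C}(u)^+H_k(u)$, where $+$ denotes the pseudoinverse.

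**Assumption 3.** The input vanishes on the first and last window. For some $\kappa\ge1$ and every $k$, we have $H_{\mathcal C}(u)\Gamma_k=H_k(u)$, and any $3h$ consecutive rows of $\Gamma_k$ form a matrix of norm at most $\kappa h/T$.

This condition can be checked from the input alone.

**Proposition IV.1.** Let the entries of $u$ be independent random signs, except for zeros on the first and last window. If $T\ge c\,hm\log^2(mT/\delta)$, then with probability at least $1-\delta$, Assumption 3 holds with $\kappa=640m\log(mT/\delta)$ and $H_{\mathcal C}(u)$ has full row rank.

*Proof.* See Appendix B. ∎

Define
$$\psi(t)=\frac{\operatorname{dist}(t,[T/4,3T/4-1])^2}{18h^2},\qquad\omega_t=e^{-\psi(t)}.$$
Let $\psi_k$ be the tangent to $\psi$ at the midpoint of window $k$, and put $\omega^k_t=e^{-\psi_k(t)}$. Since $0\le\psi''\le1/(9h^2)$, we have $\omega_t\le\omega_t^k\le2\omega_t$ on that window. Set
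$$X_k(f)=H_k(\omega^k)\circ\big(H_k(f)-H_{\mathcal C}(f)\Gamma_k\big),$$
$$\mathcal N(f)=\sum_k\|X_k(f)\|_*,\qquad\|f\|_\omega=\sum_{t\in\mathcal I}\omega_t|f_t| .$$
With $\alpha=1-2\eta$ and $\lambda=\alpha/(42n\kappa)$, the decoder is the semi-definite program
$$\min_{f\in\mathbb R^T}\ F(f):=\|\hat y-f\|_\omega+\lambda\,\mathcal N(f). \tag{9}$$

### B. Exact Recovery

**Theorem IV.2 (Randomly timed outliers).** Let Assumptions 2 and 3 hold, let $\Lambda\ge1$, and suppose that
$$h\ge c\,n^2\kappa^2\alpha^{-2}\log(T/\delta),\qquad T\ge72h^2\log(12n^2\Lambda). \tag{10}$$
With probability at least $1-\delta$ over $\mathcal S$, the following holds for every plant (1) whose nonzero eigenvalues have moduli in $[1/\Lambda,\Lambda]$, and every $x_0\in\operatorname{im}A^n$. Each minimizer $\hat f$ of (9) satisfies
$$\sum_{t\in\mathcal C}|\hat f_t-\bar y_t|\le8\epsilon T/\alpha .$$
If $\epsilon=0$, then $\bar y$ is the unique minimizer.

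The condition on $x_0$ is automatic if $A$ is invertible, or if the input is zero for $n$ steps before recording begins. For the input of Proposition IV.1, a length of order $(nm/\alpha)^4\log(2\Lambda)$ suffices, up to logarithmic factors.

The proof uses
$$\mathcal R(d)=\tfrac\alpha2\|d\|_\omega+\tfrac\lambda2\mathcal N(d).$$
This is a norm. Indeed, if $d$ vanishes on $\mathcal I$, then $\mathcal N(d)=0$ forces it to vanish on the two end blocks as well.

**Lemma IV.3.** Under the hypotheses of Theorem IV.2, every $d\in\mathbb R^T$ satisfies
$$\mathcal N(\bar y+d)-\mathcal N(\bar y)\ge\tfrac12\mathcal N(d)-21n\kappa\|d\|_\omega .$$

*Proof.* The columns of $H_k(\bar y)-H_{\mathcal C}(\bar y)\Gamma_k$ are outputs of trajectories with zero input, so this matrix has rank at most $n$. The matrix $H_k(\omega^k)$ is positive, has rank one, and has entries at most $2$. Entrywise multiplication by it is a diagonal scaling on both sides. It preserves rank and increases the spectral norm by at most a factor of $2$.

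Fix $k$, and write $X=X_k(\bar y)$ and $E=X_k(d)$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the column and row spaces of $X$. Then
$$\begin{aligned}\|X+E\|_*&\ge\|X+\Pi E\Pi'\|_*+\|(I-\Pi)E(I-\Pi')\|_*\\&\ge\|X\|_*+\|E\|_*-2\|\Pi E\|_*-\|E\Pi'\|_* .\end{aligned} \tag{11}$$
Split $E=E'_k+E''_k$, where $E_k'=X_k(d\mathbf 1_{\mathcal I})$. We claim that
$$\|\Pi E\|_*,\ \|E\Pi'\|_*\le n\|E_k'\|+\tfrac16\|E\|_* . \tag{12}$$
For $1<k<n_b$ we have $E_k''=0$, and the claim follows from the rank bound.

For $k=n_b$ we have $\Gamma_k=0$, and $X$ is the Hankel matrix of a free response multiplied by $\omega^k$. The ratio of this geometric weight is at most $e^{-T/(72h^2)}$. By (10), the product satisfies a monic recurrence of order $n$ whose roots have modulus at most $1/(12n^2)$. The absolute values of its non-leading coefficients sum to at most
$$(1+1/(12n^2))^n-1\le1/(6n).$$
Every vector $x$ in the column or row space of $X$ satisfies this recurrence. Its part after the first $n$ entries thus has norm at most $\|x\|/(6n)$.

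The matrix $E_k''$ consists of the entries of $E$ that belong to the last block. It vanishes on the first $h\ge n$ rows and columns. Therefore
$$\|\Pi E_k''\|_*\le\sqrt n\,\|\Pi E''_k\|_F\le\tfrac16\|E\|_F\le\tfrac16\|E\|_*,$$
and likewise for $E_k''\Pi'$. This proves (12) for $k=n_b$. For $k=1$, reverse time and use that $A$ is invertible on $\operatorname{im}A^n$.

The Hankel matrix of a unit impulse has norm at most one. For an impulse in $\mathcal C$, its product with $\Gamma_k$ selects at most $3h$ consecutive rows of $\Gamma_k$. Each time lies in at most three windows, and $\omega=1$ on $\mathcal C$. Hence
$$\sum_k\|E_k'\|\le\Big(6+2n_b\frac{\kappa h}T\Big)\|d\|_\omega\le7\kappa\|d\|_\omega .$$
Insert (12) into (11) and sum over $k$. ∎

**Lemma IV.4.** Let $s_t=-1$ for $t\in\mathcal S$ and $s_t=1$ otherwise. Under the hypotheses of Theorem IV.2, with probability at least $1-\delta$,
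$$\sum_{t\in\mathcal I}s_t\omega_t|d_t|\ge\alpha\|d\|_\omega-\tfrac12\mathcal R(d)\qquad\text{for all }d\in\mathbb R^T.$$

*Proof.* See Appendix A. ∎

*Proof of Theorem IV.2.* For every $t$ we have $|\xi_t-d_t|-|\xi_t|\ge s_t|d_t|-2\epsilon$. The event in Lemma IV.4 does not depend on the plant. On this event, Lemma IV.3 and the identity $21n\kappa\lambda=\alpha/2$ give
$$F(\bar y+d)-F(\bar y)\ge\tfrac12\mathcal R(d)-2\epsilon T .$$
Thus minimizers exist and satisfy $\mathcal R(\hat f-\bar y)\le4\epsilon T$. Both claims follow. ∎

## V. Performance Guarantees for DeePC

We now use the decoded data in the Hankel-structured formulation of [3]. Let $L=T_{\rm ini}+N$, and let $(u^{\rm d},\hat y^{\rm d})$ be a decoded trajectory. Split $\mathscr H_L(u^{\rm d})$ and $\mathscr H_L(\hat y^{\rm d}+\xi)$ into past and future blocks $U_{\rm P},U_{\rm F}$ and $Y_{\rm P}(\xi),Y_{\rm F}(\xi)$. For $R\succ0$, $Q\succeq0$ and a nonempty input polytope $\mathcal U$, consider
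$$\begin{aligned}c_{\rm opt}=\min_{g:\,U_{\rm F}g\in\mathcal U}\ \max_{\|\xi\|\le\rho}\ &\|U_{\rm F}g\|_R^2+\|Y_{\rm F}(\xi)g-r\|_Q^2\\&+\lambda_0\|U_{\rm P}g-u_{\rm ini}\|^2+\lambda_0\|Y_{\rm P}(\xi)g-y_{\rm ini}\|^2 .\end{aligned} \tag{13}$$
This is a semi-definite program [3, Sec. IV-D].

Assume that (1) is minimal, that $T_{\rm ini}$ is at least its lag, and that the online initial trajectory is exact. The future output is then $K\operatorname{col}(u_{\rm ini},y_{\rm ini})+\mathcal T_Nu$ for fixed matrices $K$ and $\mathcal T_N$. Let $c^\circ$ be the model-based optimal cost. Let $c_{\rm realized}$ be the cost incurred by applying $U_{\rm F}g^\star$, where $g^\star$ solves (13).

**Corollary V.1.** Let $\lambda_0>0$ satisfy $\lambda_0\ge\|Q\|$, and use one of the following data sets.

(a) In the setting of Theorem III.1, two periods of $(v,\hat w)$, with $\rho=64C_0\sqrt{2pP}\,(\epsilon+2^{-q}\|\hat y\|_\infty)$.

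(b) In the setting of Proposition IV.1 and Theorem IV.2 with $3h\ge L+n$, the restriction of $(u,\hat f)$ to $\mathcal C$, with $\rho=8\sqrt p\,\epsilon T/\alpha$.

Then, with probability at least $1-\delta$ in (a) and $1-(p+1)\delta$ in (b),
$$\sqrt{c_{\rm realized}}\le\sqrt{1+\frac{\|Q^{1/2}K\|^2}{\lambda_0}}\ \Big(\sqrt{c^\circ}+2\rho\sqrt{\lambda_0L}\,\|g^\circ\|\Big),$$
where $g^\circ$ represents the optimal trajectory in the error-free Hankel matrix.

*Proof.* In both cases the decoded output is within $\rho$ of that of a true trajectory whose input is persistently exciting of order $L+n$. Hence $g^\circ$ exists, and some admissible $\bar\xi$ restores the true data.

Let $\sigma$ be the stacked mismatch of the initial trajectory at $(g^\star,\bar\xi)$. As in [3, Thm. III.1], the realized output is $Y_{\rm F}(\bar\xi)g^\star-K\sigma$. The triangle and Cauchy–Schwarz inequalities give
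$$c_{\rm realized}\le\big(1+\|Q^{1/2}K\|^2/\lambda_0\big)\,c_{\rm opt}.$$
At $(g^\circ,\bar\xi)$ the objective equals $c^\circ$. Every admissible $\xi$ satisfies $\|\mathscr H_L(\xi-\bar\xi)g^\circ\|\le2\rho\sqrt L\|g^\circ\|$. Thus $\sqrt{c_{\rm opt}}\le\sqrt{c^\circ}+2\rho\sqrt{\lambda_0L}\|g^\circ\|$. ∎

For a fixed plant, experiment and task, the choice $\lambda_0=\rho^{-2/3}$ gives $c_{\rm realized}\le c^\circ+O(\rho^{2/3})$ as $\rho\to0$. If $\epsilon=0$, further iterations in case (a) make $\rho$ arbitrarily small without new data. In case (b) the decoded data are then exact, so standard DeePC reproduces model-based predictive control [2].

## VI. Conclusions

Any fixed fraction below one half of the output samples can be arbitrarily wrong, and the behavior of the plant can still be recovered from one record in polynomial time. We proved this for adversarial outlier times, using a designed experiment on a plant at rest with no poles outside the unit circle. We also proved it for random outlier times, using a single convex program that covers unstable plants and unknown initial states.

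These results establish tractability, and we have not tested the decoders numerically. The polynomial degrees and constants are large, and those of Section III grow rapidly as $\eta\to1/2$. Both decoders need exact inputs. We leave open whether adversarial outliers can be removed efficiently when the initial state is unknown or the input is also corrupted, at the rates for which Proposition II.1 gives uniqueness.

## Appendix A. Proof of Lemma IV.4

Let $\varepsilon_t$ be independent random signs and let $\vartheta>0$. We use two standard facts.

First, symmetrization and contraction [20, Lemma 6.3 and Thm. 4.12] give, for independent $s_t\in\{\pm1\}$ and a bounded set $\mathcal K$ of vectors,
$$\mathbb E\exp\Big(\vartheta\sup_{x\in\mathcal K}\Big|\sum_t(s_t-\mathbb Es_t)|x_t|\Big|\Big)\le\mathbb E\exp\Big(4\vartheta\sup_{x\in\mathcal K}\Big|\sum_t\varepsilon_tx_t\Big|\Big). \tag{14}$$

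Second, let $Z=\sum_t\varepsilon_tA_t$ be a $d_1\times d_2$ matrix whose variance $\max(\|\sum A_tA_t^\top\|,\|\sum A_t^\top A_t\|)$ is at most $V$. Then [21, Sec. 4]
$$\mathbb Ee^{\vartheta\|Z\|}\le(d_1+d_2)e^{\vartheta^2V/2}. \tag{15}$$

A time $t\in I_k$ occupies $\nu_t\ge2h$ entries of $H_k$. Let $Z_k$ equal $\varepsilon_t\omega_t/(\omega_t^k\nu_t)$ on these entries and zero elsewhere. The variance of $Z_k$ is at most $1/(2h)$. By the definition of $X_k$,
$$\sum_{t\in\mathcal I}\varepsilon_t\omega_td_t=\sum_k\langle Z_k,X_k(d)\rangle+\sum_{\tau\in\mathcal C}\zeta_\tau d_\tau,$$
where
$$\zeta_\tau=\sum_k\langle Z_k\circ H_k(\omega^k),M_{k\tau}\rangle,\qquad M_{k\tau}=H_{\mathcal C}(\mathbf 1_{\{\tau\}})\Gamma_k .$$
The coefficient of $\varepsilon_t$ in $\zeta_\tau$ is $\omega_t$ times the mean of an antidiagonal of $M_{k\tau}$. By Assumption 3, the variance of $\zeta_\tau$ is therefore at most
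$$\sum_k\frac{\|M_{k\tau}\|_F^2}{2h}\le\frac T{2h}\cdot\frac{3h(\kappa h/T)^2}{2h}=\frac{3\kappa^2h}{4T}.$$

Let $Z$ be block diagonal with blocks $2Z_k/\lambda$ and $2\zeta_\tau/\alpha$. Then
$$\Big|\sum_{t\in\mathcal I}\varepsilon_t\omega_td_t\Big|\le\|Z\|\,\mathcal R(d).$$
The two dimensions of $Z$ sum to at most $5T$. Since $T\ge h^2$, its variance is at most
$$\max\Big(\frac2{h\lambda^2},\frac{3\kappa^2h}{\alpha^2T}\Big)\le V:=\frac{3528\,n^2\kappa^2}{\alpha^2h}.$$
Apply (14) to $\mathcal K=\{(\omega_td_t)_{t\in\mathcal I}:\mathcal R(d)\le1\}$. By (15) and Markov's inequality with $\vartheta=1/(32V)$, the supremum on the left of (14) exceeds $1/2$ with probability at most
$$5Te^{-\vartheta/2+8\vartheta^2V}=5Te^{-1/(128V)}\le\delta,$$
where the last step uses (10). The lemma follows from homogeneity and $\mathbb Es_t\ge\alpha$. ∎

## Appendix B. Proof of Proposition IV.1

Let $H$ consist of $3h+1$ consecutive columns of $\mathscr H_{3h}(u)$. It is a random sign series with variance at most $4hm$. Put $b=40hm\log(mT/\delta)$. By (15),
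$$\Pr(\|H\|^2>b)\le7hm\,e^{-b/(8hm)}\le\delta/(mT)^4 .$$
Hence all such matrices satisfy $\|H\|^2\le b$ with probability at least $1-\delta/2$.

The set $\mathcal C$ contains at least $T/(24h)$ disjoint segments of length $6h$. Their Hankel matrices $H$ are independent, with $\mathbb EHH^\top=(3h+1)I$ and $\|H\|_F^2\le12h^2m$. The truncated matrices $Y=HH^\top\mathbf 1_{\|H\|^2\le b}$ therefore satisfy $\|Y\|\le b$ and $\mathbb EY\succeq3hI$.

We use the matrix Chernoff bound [21, Sec. 5]: for independent positive semi-definite $d\times d$ matrices of norm at most $b$ with $\sum\mathbb EY\succeq aI$, the probability that $\lambda_{\min}(\sum Y)\le a/2$ is at most $de^{-a/(8b)}$. With $a=T/8$, it gives
$$H_{\mathcal C}(u)H_{\mathcal C}(u)^\top\succeq(T/16)I$$
with probability at least $1-\delta/2$.

On both events, $H_{\mathcal C}(u)$ has full row rank, so $H_{\mathcal C}(u)\Gamma_k=H_k(u)$. Any $3h$ consecutive rows of $\Gamma_k$ have the form
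$$\tilde H^\top\big(H_{\mathcal C}(u)H_{\mathcal C}(u)^\top\big)^{-1}H_k(u),$$
where $\tilde H$ consists of $3h$ consecutive columns of $H_{\mathcal C}(u)$. The norm of this matrix is at most $16b/T=\kappa h/T$. ∎
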